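# The inherent cost of associativity and commutativity in equality saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality saturation builds exponentially large E-graphs under the usual rules for associativity and commutativity (AC). We show that a better choice of rules cannot prevent this. Consider any rule set that proves all AC identities and is sound for a nontrivial finite cyclic group. The rules may be conditional, infinite in number, and use arbitrary auxiliary symbols. We require only that arities and numbers of variables are bounded, and that the rules cannot inspect the names of input variables. We construct arbitrarily long sums that, together with one ground equation, saturate to $2^{\Omega(N)}$ E-classes under every such rule set, where $N$ is the length of the sum. The usual rules match this bound up to the constant in the exponent. For sound and complete rule sets for integer or bit-vector arithmetic, the ground equation is unnecessary. We also show that no finite rule set decides the pure AC word problem by saturating in polynomial time. Finally, a finite commutative semigroup admits sound, AC-complete conditional rules with polynomial-size saturations exactly when it has no nontrivial subgroup.

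## 1 Introduction

An E-graph stores a set of terms together with equalities between them [13]. Equality saturation (EqSat) applies rules to an E-graph until nothing changes, and then reads off an equivalence or an optimized program [20, 22]. Suciu, Wang, and Zhang [19] identified the result of this procedure as a universal model, related it to the chase, and studied when it is finite.

A finite result can still be too large, and the best-known cause is associativity and commutativity (AC). Under the usual AC rules, a sum of $N$ distinct variables saturates to $2^N-1$ E-classes [17]. Yet comparing two sums modulo AC only requires comparing two multisets. One line of work searches for better rule sets, by synthesis [12] or by completion [18]. Another changes the data structure so that AC is built in [2, 8, 17].

In this paper we use the universal property of EqSat to prove lower bounds that hold across rule sets. An example shows the mechanism.

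**Example 1.** Put a variable $x_{uv}$ on each directed edge of a graph. Summing by vertices and summing by edges give the same result. For a triangle, this is the identity
$$(x_{12}+x_{13})+(x_{21}+x_{23})+(x_{31}+x_{32})\approx(x_{12}+x_{21})+(x_{13}+x_{31})+(x_{23}+x_{32}).$$
We get one instance of it by adding a new variable $a$ to $x_{12},x_{23},x_{31}$, and another by adding $a$ to $x_{21},x_{32},x_{13}$. Each of the six brackets has the same value in both instances. In a bounded-degree graph with many triangles, we can make this choice independently for every triangle. Each bracket then has boundedly many versions, so an E-graph of linear size represents exponentially many instances of the identity. Whatever proof the rules find, EqSat replays it on all of them. The question is whether the replays can share their intermediate results.

**An open problem about EqSat.** Is the AC blow-up a property of the usual rules, or of EqSat itself? Counting subsets does not answer this. A rule set need not generate every rearrangement of a sum in order to recognize two given ones as equal. Rules can also simulate Turing machines [19], so they might build lists in auxiliary symbols, compare them, and merge away scratch work.

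**Our contribution.** Call a rule set *AC-complete* if it merges two AC-equivalent sums whenever both are present. It has *width* $d$ if arities and numbers of variables per rule are at most $d$. We prove three results.

- For each $q\ge2$ there are sums of unbounded length $N$ with the following property. Given the equation $(q+1)\delta\approx\delta$ for a constant $\delta$, they saturate to $2^{\Omega(N/d)}$ E-classes under every AC-complete rule set of width $d$ that is sound for $\mathbb Z/q$ with generator $\delta$ (Theorem 12). The equation can be dropped when the rules prove it. In arithmetic one can use $(-1)^3=-1$ (Corollary 13).
- For finite AC-complete rule sets sound for addition of positive integers, short proofs of certain identities force large saturations of plain sums (Theorem 14). Hence no finite rule set decides the AC word problem by saturating in polynomial time (Corollary 15).
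- For finite commutative semigroups, a nontrivial subgroup is the only obstacle. Without one, there is a sound and AC-complete set of conditional rules whose saturation adds no E-classes (Theorem 16).

The lower bounds concern the saturated E-graph, so they hold for every rule scheduler that reaches it. They do not cover early stopping, deletion, negation, built-in multisets, or rules that sort variables by name.

After the background in Section 2, we develop Example 1 in Section 3. If the saturation is small, each intermediate result depends on few triangles. On a high-dimensional expander, it then depends on few edges. In Section 4 we show that such a proof can be turned into a proof of a false identity, whose two sides differ by one.

We contrast these results with earlier ones. The bounds of Rosin, Ullrich, and Hack [17] are for the usual AC rules. Size lower bounds for the chase, such as [4, 7], exhibit particular expensive rule sets. The closest result that quantifies over all programs is Feder and Vardi's theorem that Datalog cannot solve problems with the "ability to count" [6]. Datalog, however, neither creates nor merges elements.

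Several ideas in our proof come from elsewhere. Moving a defect around a graph is standard for Tseitin formulas [21] and the Cai–Fürer–Immerman construction [3]. Bounding the supports of constructed objects comes from choiceless computation [1, 5, 15], where it is done with automorphisms. We use homomorphisms between different inputs. The expansion argument adapts that of Kaufman, Kazhdan, and Lubotzky [9].

## 2 Background

### 2.1 E-graphs and rules

Fix a countable signature containing a binary symbol $+$ and a constant $\delta$. An *E-graph* is a set of classes with a set of nodes $f(c_1,\dots,c_j)\to c$, no two of which have the same left side. A *homomorphism* is a map of classes that preserves nodes. We write $|G|$ for the number of classes of $G$.

We call the variables of input terms *atoms*. They are uninterpreted constants that no rule mentions. We omit their nodes, so a homomorphism may send an atom to any class. The E-graph $G(t)$ has one class for each subterm of $t$, and $G(s,s')$ is defined likewise.

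An equation between patterns *holds* under a substitution of classes if both sides evaluate, and to the same class. A *rule* is an implication $e_1\wedge\dots\wedge e_j\Rightarrow e$ between equations. A *model* of a rule set $\mathcal R$ is an E-graph that satisfies all its rules. The rewrite rule $\ell\to r$ of [19] is the special case $\ell\approx\ell\Rightarrow\ell\approx r$. Since a relation can be encoded as a partial function, rules also cover multi-patterns as in egglog [23], Skolemized tuple-generating dependencies, and equality-generating dependencies. We say that $\mathcal R$ has *width* $d$ if every rule has at most $d$ variables and every symbol has arity at most $d$.

EqSat performs two kinds of *steps*:

- A *congruence step* identifies the targets of two nodes with the same left side.
- A *firing* takes a match of the premises of a rule. It adds a fresh class and node for each non-variable subpattern of the conclusion, and identifies the two sides.

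The limit of a fair sequence of steps is a possibly infinite model $\mathrm{EqSat}(\mathcal R,G)$. We use two standard facts (see [19] for rewrite rules and [16] for the general form). First, every homomorphism from $G$ to a model factors uniquely through $\mathrm{EqSat}(\mathcal R,G)$. Thus homomorphisms extend to saturations, compatibly with composition. Second, classes merged in the limit are merged after finitely many steps.

We say that $\mathcal R$ *proves* $s\approx s'$ if EqSat merges $s$ and $s'$ when started on $G(s,s')$. A *sum* is a term built from atoms and $\delta$ using $+$. Its *length* is its number of summands. We write $i\delta$ for the left-nested sum of $i$ copies of $\delta$.

**Definition 2.** A rule set $\mathcal R$ is *AC-complete* if it proves $s\approx s'$ for all sums of atoms with the same multiset of summands.

For $q=0$ or $q\geq2$, it is *$q$-sound* if it has a model in which $i\delta+j\delta\approx(i+j)\delta$ holds for all $i,j\ge1$, and $i\delta\approx j\delta$ holds exactly when $i\equiv j\pmod q$. For $q=0$ this means $i=j$.

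In any model of an AC-complete rule set, two represented sums with the same multiset of summands lie in the same class. This follows from the universal property.

Let $G_q(t)$ be the E-graph of $t$ together with the ground equation $(q+1)\delta\approx\delta$. For $q=0$ the equation is vacuous.

### 2.2 Expanding complexes

We use graphs equipped with a set of triangles. The *link* of a vertex $v$ is the graph on its neighbors in which $u,u'$ are adjacent when $vuu'$ is one of the triangles.

**Fact 3.** There are constants $D>2$ and $\kappa\ge48$, and arbitrarily large finite connected two-dimensional simplicial complexes, with the following properties. Every vertex has degree $D$, and every edge lies in $\kappa$ triangles. The graph and all its links have second largest normalized eigenvalue at most $\lambda=1/18$.

Indeed, Lubotzky, Samuels, and Vishne [11] construct arbitrarily large connected complexes whose links are the incidence graph of the projective plane over $\mathbb F_{401}$. These links have second eigenvalue $\sqrt{401}/402<1/19$. By Oppenheim's theorem [14], a bound $\eta$ for the links gives the bound $\eta/(1-\eta)$ for the graph.

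Fix such a complex $X$, with vertices $V$, edges $E$, triangles $F$, and $n=|V|$. We use the standard mixing inequality: in the graph or in a link, a random edge has both ends in a given set of density $\pi$ with probability at most
$$\pi^2+\lambda\pi(1-\pi).\tag{1}$$
Hence, for a partition with densities $\pi_i$, a random edge joins different parts with probability at least
$$(1-\lambda)\Bigl(1-\sum_i\pi_i^2\Bigr).\tag{2}$$

Call $U\subseteq E$ *small* if $|U|\le|E|/60$. By (2), deleting a small set $U$ leaves a component with more than $n/2$ vertices. We denote this component by $\mathrm{big}(U)$. If $U\subseteq U'$ are small, then $\mathrm{big}(U')\subseteq\mathrm{big}(U)$.

An *arc* is a directed edge. A *flow* is an integer function $z$ on arcs with $z(u,v)=-z(v,u)$. Its norm $\|z\|$ is its largest absolute value, and its *divergence* at $v$ is $\sum_u z(v,u)$. Flows with zero divergence everywhere are *circulations*. They form a group $\Gamma$, and those that vanish on $U$ form a subgroup $\Gamma_U$.

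Write $\triangle^+$ and $\triangle^-$ for the arc sets of the two cyclic orientations of a triangle $\triangle$. Let $z_\triangle$ be the unit circulation along $\triangle^+$.

The next lemma is a form of the isoperimetric inequality of [9], with arbitrary coefficients as in [10]. We prove it in Appendix A.

**Lemma 4.** Let $\Lambda$ be a subgroup of $\Gamma$ that contains $\Gamma_U$ for some small $U$, and contains $z_\triangle$ for all but at most $k$ triangles. Then $\Lambda\supseteq\Gamma_{U'}$ for some $U'$ with $|U'|\le k$.

## 3 E-graphs for double counting

In Sections 3 and 4 we fix $q\in\{0,2,3,\dots\}$ and an AC-complete, $q$-sound rule set $\mathcal R$ of width $d$. Implicit constants in these sections depend only on $q$.

### 3.1 The construction

Take an atom $x_\alpha$ for each arc $\alpha$ and an atom $a_\triangle$ for each triangle. Let $\mathcal S$ be the commutative semigroup generated by these atoms and $\delta$, subject to $(q+1)\delta=\delta$. We say that $u$ *divides* $w$ if $u=w$ or $u+u'=w$ for some $u'$. A summand $0\delta$ is understood to be absent.

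A *block* is a vertex or an edge. The arcs of a vertex are those leaving it, and the arcs of an edge are its two orientations. Fix a vertex $o$. For a block $\beta$ and a *level* $b\ge1$, define the *totals*
$$w_{\beta,b}=\sum_{\alpha\in\beta}(x_\alpha+b\delta)+[\beta=o]\,\delta,\qquad w^*_{\beta,b}=w_{\beta,b}+\sum_{\triangle\text{ containing }\beta}a_\triangle .$$
Because of the extra $\delta$ at $o$, the vertex totals $w_{v,b}$ add up to one $\delta$ more than the edge totals $w_{e,b}$.

Take a placeholder $p_\beta$ for each block, and fix bracketings of $\Theta_V=\sum_{v}p_v$ and $\Theta_E=\sum_e p_e$. Let $\Theta=(\Theta_V+\Theta_E)+\Theta'$, where the sum $\Theta'$ contains each placeholder exactly $L$ times. The parameter $L\ge1$ matters only in Lemma 5.

The E-graph $A_b$ has two parts:

- It has a class for each divisor of a total $w_{\beta,b}$, a node for $\delta$, and the addition node for $u,u'$ whenever $u+u'$ is such a divisor.
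- It has a *spine*, consisting of one new class and node for each compound subterm of $\Theta$, with $p_\beta$ read as $w_{\beta,b}$.

A sum of two totals never divides a total, so the two kinds of nodes do not conflict. We define $A_b^*$ in the same way from the totals $w^*_{\beta,b}$.

A substitution for the atoms defines an endomorphism of $\mathcal S$. If it takes the totals of one of these E-graphs to the corresponding totals of another, it induces a homomorphism that is the identity on the spine.

The E-graph $A^*_b$ can be presented by a single sum. We prove this in Appendix B.

**Lemma 5.** There is a constant $L_0$ with the following property. Suppose $L\ge L_0$ if $q\ge2$, and $L\ge L_0b^2$ if $q=0$. Then there is a sum $t$, independent of $\mathcal R$ and containing the subterm $(q+1)\delta$, such that
$$|\mathrm{EqSat}(\mathcal R,G_q(t))|\ge|\mathrm{EqSat}(\mathcal R,A_b^*)|.$$
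Its length is at least $n$. It is $O(nL)$ if $q\ge2$, and $O(nLb)$ if $q=0$.

### 3.2 Shifts

Let $M_b=\mathrm{EqSat}(\mathcal R,A_b)$. For $z\in\Gamma$ and an integer $c\ge\|z\|$, consider the substitution
$$\tau_{z,c}:\ x_\alpha\mapsto x_\alpha+(c+z(\alpha))\delta .$$
It takes $w_{\beta,b}$ to $w_{\beta,b+c}$, so it induces a homomorphism $M_b\to M_{b+c}$. Moreover $\tau_{z,c}\tau_{z',c'}=\tau_{z+z',c+c'}$.

For $m\in M_a$, the expression $zm$ *at level* $b\ge a+\|z\|$ denotes $\tau_{z,b-a}(m)\in M_b$. We abbreviate $0m$ to $m$. Since homomorphisms preserve equations, we have the following principle.

> **Shifting.** If an equation holds of $z_1m_1,\dots,z_jm_j$ at level $b$, then it holds of $(z+z_1)m_1,\dots,(z+z_j)m_j$ at every level $\ge b+\|z\|$.

For $q\ge2$ the E-graphs repeat with period $q$, so raising the level does not enlarge them. We track levels for the sake of the case $q=0$.

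The next lemma makes Example 1 precise.

**Lemma 6.** Let $k$ be an integer with $|\mathrm{EqSat}(\mathcal R,A^*_b)|\le2^k$, and let $m\in M_b$. Then $z_\triangle m=m$ at level $b+3\kappa$ for all but at most $k$ triangles.

*Proof.* For $\sigma\subseteq F$, let $\triangle^\sigma$ be $\triangle^+$ if $\triangle\in\sigma$, and $\triangle^-$ otherwise. Define
$$\theta_\sigma:\ x_\alpha\mapsto x_\alpha+\sum_{\triangle:\ \alpha\in\triangle^\sigma}a_\triangle .$$
Either orientation of a triangle contains exactly one arc of each of its six blocks. Hence $\theta_\sigma(w_{\beta,b})=w^*_{\beta,b}$, and $\theta_\sigma$ induces a homomorphism $M_b\to\mathrm{EqSat}(\mathcal R,A^*_b)$.

For weights $h:F\to\{1,2\}$, define
$$\rho_h:\ a_\triangle\mapsto h_\triangle\delta,\qquad x_\alpha\mapsto x_\alpha+\Bigl(2\kappa-\sum_{\triangle:\ \alpha\in\triangle^-}h_\triangle\Bigr)\delta .$$
On the atoms $x_\alpha$ we have
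$$\rho_h\theta_\sigma=\tau_{z,2\kappa},\qquad\text{where } z=\sum_{\triangle\in\sigma}h_\triangle z_\triangle.\tag{3}$$
In particular $\rho_h(w^*_{\beta,b})=w_{\beta,b+2\kappa}$. So $\rho_h$ induces a homomorphism $\mathrm{EqSat}(\mathcal R,A^*_b)\to M_{b+2\kappa}$, and (3) holds on $M_b$.

Let $W$ be the set of triangles that violate the conclusion, and suppose $|W|>k$. By pigeonhole, $\theta_\sigma(m)=\theta_{\sigma'}(m)$ for two distinct subsets $\sigma,\sigma'$ of $W$. We may assume that some $\triangle_0$ lies in $\sigma\setminus\sigma'$. Put $y=\sum_{\triangle\in\sigma}z_\triangle$ and $y'=\sum_{\triangle\in\sigma'}z_\triangle$.

Applying $\rho_h$ with all weights $1$ gives $ym=y'm$. Changing the weight of $\triangle_0$ to $2$ gives $(y+z_{\triangle_0})m=y'm$. Hence $(y+z_{\triangle_0})m=ym$ at level $b+2\kappa$. Shifting by $-y$, which has norm at most $\kappa$, contradicts $\triangle_0\in W$. ∎

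**Lemma 7.** Let $g_1,\dots,g_J\in\Gamma$ have norm $1$ and satisfy $g_im=m$ at level $b$. Then every $z$ in the group they generate satisfies $zm=m$ at level $b+\|z\|+J+1$.

*Proof.* Shifting gives $(-g_i)m=m$ at level $b+1$. After changing signs, we can therefore write $z=\sum n_ig_i$ with all $n_i\ge0$.

Let a real number $\xi$ grow from $0$ to $1$. Add a copy of $g_i$ whenever $\xi n_i$ reaches a positive integer, breaking ties arbitrarily. This walks from $0$ to $z$. The coefficients of each partial sum $y$ are within $1$ of $\xi n_i$, so $\|y\|\le\|z\|+J$. By shifting, each equality $(y+g_i)m=ym$ along the walk holds at the stated level. ∎

## 4 Small saturations cannot count

Let $s_X$ and $s'_X$ be the results of substituting $\sum_{\alpha\in\beta}x_\alpha$ for each $p_\beta$ in $\Theta_V$ and $\Theta_E$. Then $s_X\approx s'_X$ is the double-counting identity of Example 1, and both sides have length $Dn$.

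Assuming that saturations are small, we will replay a proof of this identity inside some $M_b$, where it is false. The totals in $A_b$ are inconsistent with the identity, but the inconsistency can be moved to any vertex. For $v\in V$, let $\varphi_v$ be the unit flow along a simple path from $o$ to $v$, with $\varphi_o=0$. Then the assignment
$$x_\alpha\mapsto x_\alpha+(1+\varphi_v(\alpha))\delta\tag{4}$$
gives every block $\beta\neq v$ its total $w_{\beta,1}$.

Let $U$ be small and $u,v\in\mathrm{big}(U)$. A *$U$-transport from $u$ to $v$* is a circulation $z$ with $\|z\|\le3$ such that $\varphi_v=\varphi_u+z$ on $U$. One always exists: subtract from $\varphi_v-\varphi_u$ the unit flow along a simple path from $u$ to $v$ that avoids $U$.

Put
$$k=\left\lfloor\frac{|E|}{60(2d+2)}\right\rfloor,$$
so that a union of $2d+2$ sets of at most $k$ edges is small.

**Definition 8.** Let $U$ be small. A *section* with *support* $U$ at level $b$ is a family $(\mu_v)_{v\in\mathrm{big}(U)}$ of classes of some $M_a$, $a\le b-3$, such that $\mu_v=z\mu_u$ at level $b$ for every $U$-transport $z$ from $u$ to $v$. A *label* is a section whose support has at most $k$ edges.

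Consider an equation among at most $2d+2$ labels at level $b$, and let $U$ be the union of their supports. The equation is *valid* at level $b$ if it holds at level $b$ of their values at every $v\in\mathrm{big}(U)$.

Sections and valid equations persist at higher levels.

**Lemma 9 (Deduction).** Consider at most $2d+2$ labels at level $b$, and let $U$ be the union of their supports.

1. An equation among them that holds at level $b$ at one vertex of $\mathrm{big}(U)$ is valid at level $b+3$.
2. Suppose some equations among them are valid at level $b$, and imply another equation among them in every model of $\mathcal R$. Then that equation is valid at level $b+3$.

*Proof.* For (1), suppose the equation holds at $u$. Let $U'\subseteq U$ be the union of the supports that it involves. Given $v\in\mathrm{big}(U')$, shift by a $U'$-transport from $u$ to $v$. For (2), evaluate at any vertex of $\mathrm{big}(U)$, use that $M_b$ is a model, and apply (1). ∎

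Applying a function symbol to labels unites their supports. The next lemma shrinks the support back to size $k$.

Call a level *admissible* if $q=0$ or the level is a multiple of $q$. Call a level $b$ *tame* if $|\mathrm{EqSat}(\mathcal R,A^*_b)|\le2^k$.

**Lemma 10 (Support).** Let $\vec\mu$ be labels such that $f(\vec\mu)\approx f(\vec\mu)$ is valid at level $b$. Suppose the least admissible level $b'\ge b$ is tame. Then there is a label $\nu$ such that $f(\vec\mu)\approx\nu$ is valid at level $b+O(n)$.

*Proof.* Let $U$ be the union of the supports of $\vec\mu$, so $|U|\le dk$. For $v\in\mathrm{big}(U)$, let $m_v=f(\vec\mu_v)\in M_b$. Shifting these equations shows that $(m_v)$ is a section with support $U$ at level $b+3$.

Fix $u\in\mathrm{big}(U)$ and put $m=m_u$. The group $\Gamma_U$ is generated by at most $|E|$ unit circulations, namely the fundamental cycles of the graph with $U$ deleted. Each is a $U$-transport from $u$ to itself, so each fixes $m$ at level $b+3$. By Lemma 6 at level $b'$, all but at most $k$ of the $z_\triangle$ fix $m$ at level $b'+3\kappa$.

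Let $\Lambda$ be generated by these $O(n)$ circulations that fix $m$. Lemma 4 gives $U'$ with $|U'|\le k$ and $\Gamma_{U'}\subseteq\Lambda$. By Lemma 7, every element of $\Gamma_{U'}$ of norm at most $9$ fixes $m$ at level $b+O(n)$.

Choose $v_0\in\mathrm{big}(U\cup U')$ and a $U$-transport $y$ from $u$ to $v_0$. For each $v\in\mathrm{big}(U')$, choose a $U'$-transport $z_v$ from $v_0$ to $v$, with $z_{v_0}=0$. Define
$$\nu_v=(y+z_v)m\in M_{b+6}.$$

Let $z$ be a $U'$-transport from $v$ to $v'$. Then $z+z_v-z_{v'}$ lies in $\Gamma_{U'}$ and has norm at most $9$, so it fixes $m$. Shifting by $y+z_{v'}$ gives $z\nu_v=\nu_{v'}$ at level $b+O(n)$. Thus $\nu$ is a label with support $U'$.

Finally, $\nu_{v_0}=ym=m_{v_0}$. So $f(\vec\mu)\approx\nu$ holds at $v_0$, and Lemma 9(1) makes it valid. ∎

The *cost* of a sequence of steps is its number of congruence steps plus the sum, over its firings, of the size of the rule fired.

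**Lemma 11 (Replay).** Suppose $k\ge D$, and suppose a sequence of steps of cost $\ell$ merges $s_X$ and $s'_X$ in $G(s_X,s'_X)$. Then some admissible level $b\le Cn\ell$ is not tame. The constant $C$ depends only on $q$.

*Proof.* Assume that all admissible levels up to $Cn\ell$ are tame, for a sufficiently large $C$. We follow the sequence of steps and give each class a nonempty set of labels. When classes are identified, their sets are united. We maintain two invariants at a growing level.

- **(I1)** The equation $\mu\approx\mu'$ is valid for any two labels of one class.
- **(I2)** For every node $f(c_1,\dots,c_j)\to c$ and all labels $\mu^i$ of $c_i$ and $\mu$ of $c$, the equation $f(\mu^1,\dots,\mu^j)\approx\mu$ is valid.

*Initial labels.* Consider a proper subterm of the sum at a vertex $u$. Every atom is such a subterm for exactly one $u$. Its support is the set of the $D$ edges at $u$, and its value at $v$ is its image under (4). Deleting this support isolates $u$, so $v\ne u$. The image therefore divides $w_{u,1}$ and is a class of $A_1$. These values form a section at level $4$ by the definition of $\tau$.

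Label the whole sum of a block $\beta$ by the constant family $w_{\beta,1}$. Label each remaining subterm by the constant family given by its class in the spine. These labels have empty support, since shifts preserve totals and the spine. As (4) gives every block other than $v$ its total, the invariants hold at level $4$.

*Identifying classes.* Suppose a label of $c$ and a label of $c'$ are validly equal. We can then identify $c$ and $c'$ at a cost of $O(1)$ levels. Invariant (I1) follows by transitivity, using Lemma 9 with four labels. Invariant (I2) then follows by replacing equals with equals, using at most $2d+2$ labels.

*Congruence steps.* Suppose $f(\vec c)\to c$ and $f(\vec c)\to c'$ are both nodes. By (I2) and Lemma 9, labels of $c$ and $c'$ are validly equal, so we can identify the two classes.

*Firings.* Choose labels $\vec\mu$ for the at most $d$ classes substituted for the variables of the rule. If a subpattern $r$ of a premise is matched to a class with label $\nu$, then $r(\vec\mu)\approx\nu$ is valid. This follows by induction on $r$, and each deduction uses at most $2d+1$ labels. Hence the premises are valid of $\vec\mu$. By Lemma 9, so is the conclusion.

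Now process the subpatterns $r=f(r_1,\dots,r_j)$ of the conclusion from the bottom up. Suppose the classes of the $r_i$ have labels $\nu^i$ with $r_i(\vec\mu)\approx\nu^i$ valid. Since the conclusion is valid, Lemma 9 shows that $f(\vec\nu)\approx f(\vec\nu)$ is valid. Lemma 10 gives a label $\nu$ with $f(\vec\nu)\approx\nu$ valid, and we assign it to the fresh class of $r$. Then $r(\vec\mu)\approx\nu$ is valid as well.

At the end, the labels of the two sides of the conclusion are validly equal, and we identify their classes. The firing has used $O(n)$ levels per symbol of the rule.

*The contradiction.* After the last step, (I1) shows that $\Theta_V=\Theta_E$ in $M_b$ for some $b\le Cn\ell$. Let $H$ be a model witnessing $q$-soundness. Sending every atom to $\delta$ defines a homomorphism $A_b\to H$, which factors through $M_b$. It sends $\Theta_E$ to $Dn(b+1)\delta$ and $\Theta_V$ to $(Dn(b+1)+1)\delta$. These are distinct in $H$. ∎

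## 5 The lower bound theorems of equality saturation

We can now state our main result.

**Theorem 12 (Exponential lower bound).** For every $q\ge2$ there are $c>0$ and an infinite family of sums, of unbounded length, with the following properties. Let $t$ be a member of length $N$.

1. Every AC-complete, $q$-sound rule set $\mathcal R$ of width $d$ satisfies
$$|\mathrm{EqSat}(\mathcal R,G_q(t))|\ge2^{cN/d}.$$
2. If such an $\mathcal R$ also proves $(q+1)\delta\approx\delta$, the same bound holds for $G(t)$.
3. The usual AC rules saturate $G_q(t)$ to at most $(q+1)2^N$ classes.

*Proof.* For each complex $X$, let $t$ be the sum from Lemma 5 with $b=q$ and $L=L_0$. Its length $N$ is within a constant factor of $n$. Note that $A^*_b=A^*_q$ at every admissible level $b$.

By AC-completeness, a finite sequence of steps proves $s_X\approx s'_X$. If $k\ge D$, Lemmas 11 and 5 give more than $2^k$ classes, and $k=\Omega(N/d)$. If $k<D$, then $N/d$ is bounded by a constant. The bound then holds for small $c$, because $q$-soundness keeps $\delta$ and $2\delta$ apart. This proves (1).

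For (2), recall that $(q+1)\delta$ is a subterm of $t$. Hence $G(t)$ and $G_q(t)$ have the same saturation.

For (3), take commutativity and both directions of associativity. The divisors of the value of $t$ in $\mathcal S$ form a model to which $G_q(t)$ maps. So every represented sum has one of at most $(q+1)2^N$ values. Two sums with the same value are connected by AC steps and uses of the ground equation. Each such step keeps a represented sum in its class. ∎

Many theories supply the element $\delta$ themselves.

**Corollary 13.** Let $\mathcal R$ have bounded width and be true in one of the following structures, under some interpretation of its auxiliary symbols:

- the integers, rationals, or reals, with multiplication and the constant $\delta=-1$;
- the $w$-bit vectors, $w\ge1$, with addition and the constant $\delta=2^{w-1}$.

Suppose $\mathcal R$ proves all true identities in that operation and that constant. Then there are terms of unbounded size $N$ whose saturations have $2^{\Omega(N)}$ classes.

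*Proof.* In each case $\delta$ generates a group of order $2$. Apply Theorem 12(2). ∎

For addition of positive integers there is no finite cyclic group to use. Here we obtain a trade-off, which is weaker than a pure exponential bound.

**Theorem 14 (Trade-off).** Let $\mathcal R$ be finite, AC-complete, and $0$-sound. Suppose it proves the double-counting identity of a complex from Fact 3 with $n$ vertices in $T$ steps. Then some sum $t$ of length $O(n^4T^3)$ satisfies
$$|\mathrm{EqSat}(\mathcal R,G(t))|\geq2^{\Omega(n)}.$$
The constants depend only on $\mathcal R$.

*Proof.* We may assume that $n$ is large enough that $k\ge D$. The proof has cost $\ell=O(T)$. Put $B=Cn\ell$, with $C$ from Lemma 11. Since $C$ does not depend on $L$, we may choose $L=\lceil L_0B^2\rceil$. Some level $b\le B$ is not tame, and Lemma 5 at that level gives a sum of length $O(nB^3)$. ∎

We say that $\mathcal R$ *decides the AC word problem* if it proves an equation between two sums of atoms exactly when they have the same multiset of summands.

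**Corollary 15.** No finite rule set that decides the AC word problem saturates all inputs $G(s,s')$, for sums $s,s'$, in polynomially many steps. If its saturations have polynomial size, then it needs $2^{\Omega(n)}$ steps to prove the identities $s_X\approx s'_X$.

*Proof.* Take $\delta$ to be a constant that the rules do not mention, so that it behaves as an atom. We show that the rule set is $0$-sound by saturating the addition table of the positive multiples of $\delta$.

Suppose this merges $i\delta$ and $j\delta$ with $i\ne j$. A finite part of the table suffices for the merge. By AC-completeness, that part maps into the saturation of any sum $t$ that contains enough subterms $i'\delta+j'\delta$. The rules then prove $i\delta+t\approx j\delta+t$, a contradiction.

So Theorem 14 applies. If saturations have polynomial size, then $(nT)^{O(1)}\ge2^{\Omega(n)}$, which is the second claim. The first follows, because a run with polynomially many steps has polynomial size. ∎

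## 6 Aperiodicity for polynomial equality saturation

Some soundness hypothesis is needed in Theorem 12, since a rule that merges everything is AC-complete. For finite semigroups, ours is exactly the right one. Call $\mathcal R$ *sound for* a commutative semigroup $P$ if it has a model whose classes, under $+$, form $P$. A finite semigroup is *aperiodic* if it has no nontrivial subgroup.

**Theorem 16 (Dichotomy).** Let $P$ be a finite commutative semigroup.

1. If $P$ is not aperiodic, then there are E-graphs of unbounded size $N$ that saturate to $2^{\Omega(N)}$ classes under every AC-complete rule set of bounded width that is sound for $P$.
2. If $P$ is aperiodic, then some finite set $\mathcal R$ of conditional rules is AC-complete, is sound for $P$, and satisfies $|\mathrm{EqSat}(\mathcal R,G)|\le|G|$ for all $G$. In particular, its saturations have polynomially many nodes.

Part (1) is Theorem 12, with a new constant $\delta$ interpreted as a generator of a nontrivial cyclic subgroup. Part (2) uses the fact that a long sum in an aperiodic semigroup always has a redundant summand. The proof is in Appendix C.

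**Example 17.** On a fixed finite range of natural numbers, maximum and saturating addition fall under (2). Wrap-around addition and exclusive or on bit vectors fall under (1).

## 7 Conclusion

We have shown that the exponential cost of AC is shared by all AC-complete rule sets of bounded width that are sound for a nontrivial finite cyclic group. The cause is the universal property of EqSat: a proof found for one instance is carried out on every instance that the E-graph represents. A system that avoids this cost while remaining complete must leave this setting, for example by ordering variables or by building AC into the data structure.

Several questions remain. Our constants are far too small to predict behavior on practical inputs. For the pure AC word problem, we do not know whether polynomial size can be achieved at the price of exponential time. It would also be useful to extend Theorem 16 from commutative semigroups to arbitrary finite algebras.

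## References

1. A. Blass, Y. Gurevich, and S. Shelah. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100, 1999.
2. S. Brookie. *E-graphs modulo theories, with applications to associative-commutative operators*. Master's thesis, Chalmers University of Technology, 2026.
3. J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
4. M. Calautti, G. Gottlob, and A. Pieris. Non-uniformly terminating chase: size and complexity. *PODS*, 2022.
5. A. Dawar, D. Richerby, and B. Rossman. Choiceless polynomial time, counting and the Cai–Fürer–Immerman graphs. *Ann. Pure Appl. Logic* 152, 2008.
6. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
7. P. Hanisch and M. Krötzsch. Chase termination beyond polynomial time. arXiv:2403.16712, 2024.
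8. D. Kapur. A modular associative commutative (AC) congruence closure algorithm. *FSCD*, 2021.
9. T. Kaufman, D. Kazhdan, and A. Lubotzky. Isoperimetric inequalities for Ramanujan complexes and topological expanders. *Geom. Funct. Anal.* 26, 2016.
10. T. Kaufman and D. Mass. Unique-neighbor-like expansion and group-independent cosystolic expansion. *ISAAC*, 2021.
11. A. Lubotzky, B. Samuels, and U. Vishne. Explicit constructions of Ramanujan complexes of type $\tilde A_d$. *European J. Combin.* 26, 2005.
12. C. Nandi et al. Rewrite rule inference using equality saturation. *Proc. ACM Program. Lang.* 5 (OOPSLA), 2021.
13. C. G. Nelson. *Techniques for Program Verification*. PhD thesis, Stanford University, 1980.
14. I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I: descent of spectral gaps. *Discrete Comput. Geom.* 59, 2018.
15. B. Pago. Lower bounds for Choiceless Polynomial Time via symmetric XOR-circuits. arXiv:2302.05426, 2023.
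16. E. Palmgren and S. J. Vickers. Partial Horn logic and cartesian categories. *Ann. Pure Appl. Logic* 145, 2007.
17. T. Rosin, M. Ullrich, and S. Hack. Associativity and commutativity in equality saturation. arXiv:2610.01198, 2026.
18. M. Schifferer, M. Ullrich, and S. Hack. Augmenting rewrite rule sets via Knuth-Bendix completion. arXiv:2610.01246, 2026.
19. D. Suciu, Y. R. Wang, and Y. Zhang. Semantic foundations of equality saturation. arXiv:2501.02413, 2025.
20. R. Tate, M. Stepp, Z. Tatlock, and S. Lerner. Equality saturation: a new approach to optimization. *POPL*, 2009.
21. A. Urquhart. Hard examples for resolution. *J. ACM* 34, 1987.
22. M. Willsey et al. egg: Fast and extensible equality saturation. *Proc. ACM Program. Lang.* 5 (POPL), 2021.
23. Y. Zhang et al. Better together: unifying Datalog and equality saturation. *Proc. ACM Program. Lang.* 7 (PLDI), 2023.

## A Proof for Lemma 4

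Let $\chi:\Gamma\to\Gamma/\Lambda$ be the quotient map. An antisymmetric function $\gamma$ from arcs to $\Gamma/\Lambda$ *represents* $\chi$ if
$$\chi(z)=\sum_{\{u,v\}\in E}z(u,v)\,\gamma(u,v)\qquad\text{for all }z\in\Gamma.$$

Extend a maximal forest of $(V,E\setminus U)$ to a spanning tree of $(V,E)$. Let $\gamma$ vanish on the tree, and send every other arc to the image under $\chi$ of its fundamental cycle. This function represents $\chi$. It vanishes outside $U$, because the fundamental cycle of a non-tree edge outside $U$ lies in $\Gamma_U$.

Now choose a representation $\gamma$ that is nonzero on as few edges as possible, and let $U'$ be the set of those edges. Then $\Gamma_{U'}\subseteq\Lambda$, and $\varepsilon=|U'|/|E|\le1/60$. It remains to show that $|U'|\le k$.

For a vertex $v$, partition its neighbors $u$ by the value $g=\gamma(v,u)$. Let $\pi_g$ be the densities of the parts, and put $\varepsilon_v=1-\pi_0$. The average of $\varepsilon_v$ over all vertices is $\varepsilon$.

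Subtracting $g$ on all arcs leaving $v$, and adding it on their reverses, gives another representation. Minimality therefore implies $\pi_g\le\pi_0$, and so
$$1-\sum_g\pi_g^2\ge\varepsilon_v .$$
Call $v$ *light* if $\varepsilon_v\le1/4$. For a light vertex we have the stronger bound
$$1-\sum_g\pi_g^2\ge2\varepsilon_v(1-\varepsilon_v)\ge\tfrac32\varepsilon_v .$$

The vertices that are not light have density at most $4\varepsilon$. By (1), the fraction of edges with no light end is at most $4\varepsilon(4\varepsilon+\lambda)\le\varepsilon/2$. So at least half of the edges of $U'$ have a light end. Counting arcs gives
$$\frac1n\sum_{v\text{ light}}\varepsilon_v\ge\frac\varepsilon4 .$$

Choose an ordered triangle $(v,u,u')$ uniformly at random. Applying (2) in the link of $v$ and averaging over $v$, we get
$$\Pr[\gamma(v,u)\ne\gamma(v,u')]\ge\frac{17}{18}\Bigl(\varepsilon+\frac\varepsilon8\Bigr)=\varepsilon+\frac{\varepsilon}{16}.$$
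When this event occurs, either $\gamma(u,u')\neq0$ or the circulation around the triangle lies outside $\Lambda$. The first case has probability $\varepsilon$, and the second has probability at most $k/|F|$. Since $|F|=\kappa|E|/3$, we conclude that
$$k\ge\frac{\varepsilon|F|}{16}=\frac{\kappa|U'|}{48}\ge|U'|.\qquad∎$$

## B Proof for Lemma 5

For each $u\in\mathcal S$, fix a shortest left-nested sum $\widehat u$ with value $u$.

**The sum $t$.** For each block $\beta$ we make a list of sums. For every pair $u,u'$ such that $u+u'$ divides $w^*_{\beta,b}$, list
$$\widehat u+\widehat{u'}\qquad\text{and}\qquad\widehat{u+u'}.$$
Suppose these two sums have different multisets of summands. Then $q\ge2$, the second contains $\delta$, and the first has exactly $q$ more copies of $\delta$. In that case also list $r+(q+1)\delta$ and $r+\delta$. Here $r$ is chosen so that they have the same summands as the first and second sum respectively, and $r$ is omitted if it is empty.

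Complete each listed sum to a sum of value $w^*_{\beta,b}$, by adding a suitable $\widehat{u''}$ if necessary. If $q\ge2$, each block has $O(1)$ completed sums, each of length $O(1)$. If $q=0$, each block has $O(b^2)$ completed sums, each of length $O(b)$. Choose $L_0$ so that their number is at most $L$.

Obtain $t$ from $\Theta$ by replacing the occurrences of each $p_\beta$ with the completed sums for $\beta$, using each at least once. The length bounds follow. For $q\ge2$, the pair $u=q\delta$, $u'=\delta$ puts $(q+1)\delta$ among the subterms of $t$. For $q=0$ this term is just $\delta$.

**Comparing the saturations.** Put $K=\mathrm{EqSat}(\mathcal R,G_q(t))$ and $K^*=\mathrm{EqSat}(\mathcal R,A^*_b)$. The sum $t$ evaluates in $A_b^*$, and the ground equation holds there. This gives a homomorphism $g:K\to K^*$ that preserves the atoms.

For the other direction, note that $\widehat u$ is a subterm of $t$ for each divisor $u$ of a total. Let $\psi(u)$ be its class in $K$. The sums $\widehat u+\widehat{u'}$ and $\widehat{u+u'}$ in our lists are equal in $K$. This follows either directly from AC-completeness, or from AC-completeness and the ground equation through the two extra sums. Hence $\psi$ preserves all nodes outside the spine.

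By induction, every sum whose value $u$ divides a total evaluates to $\psi(u)$ in $K$. In particular, every completed sum for $\beta$ evaluates to $\psi(w^*_{\beta,b})$. Since $t$ evaluates in $K$, the map $\psi$ extends to the spine. It then induces a homomorphism $\psi:K^*\to K$.

The composite $g\psi$ preserves the atoms, and every class of $A^*_b$ is the value of a sum. By the universal property, $g\psi$ is the identity of $K^*$. Hence $|K|\ge|K^*|$. ∎

## C Proof for Theorem 16(2)

**Two properties of $P$.** Let $h=|P|$, and write $a\le b$ if $a$ divides $b$ in $P$. By aperiodicity, there is $m\ge1$ such that $mv=(m+1)v$ for all $v\in P$.

First, $\le$ is antisymmetric. Suppose $a=b+u$ and $b=a+v$. Then $a=a+mu+mv$, so $b=a+v=a$.

Second, every sum of $h+1$ elements has a summand whose removal does not change its value. Two of its nonempty prefix sums are equal. By antisymmetry, two consecutive prefix sums are equal, and the summand between them can be removed.

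**The rules.** For $0\le j\le h+1$, take a new symbol $f_j$ of arity $j+1$. For a $j$-tuple $\vec x$, write $[\vec x\mid y]$ for the equation $f_j(\vec x,y)\approx y$. Let $\mathcal R$ consist of the following rules, for all tuple lengths at which the brackets are defined.

1. $[\ \mid y]$ and $[y\mid y]$, without premises.
2. $[\vec x\mid y]\Rightarrow[\vec x'\mid y]$, where $\vec x'$ is a permutation of $\vec x$.
3. $[\vec x\mid y]\wedge[\vec x'\mid y']\wedge y+y'\approx w\Rightarrow[\vec x,\vec x'\mid w]$.
4. $[u,u',\vec x\mid y]\wedge u+u'\approx w\Rightarrow[w,\vec x\mid y]$.
5. $\bigwedge_{i=1}^{h+1}[\vec x\text{ without }x_i\mid y]\Rightarrow[\vec x\mid y]$, where $\vec x$ has length $h+1$.
6. $[x\mid y]\wedge[y\mid x]\Rightarrow x\approx y$.

Every new node is placed in an existing class, so saturation does not increase the number of classes.

**Soundness.** In $P$, let $f_j(\vec x,y)$ be defined, with value $y$, exactly when $j=0$ or $x_1+\dots+x_j\le y$. Rules 1–4 are immediate. Rules 5 and 6 follow from the two properties above.

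**Completeness.** Let $s$ and $s'$ have the same multiset of summands. Rules 1–3 derive $[\vec x\mid s']$ whenever $\vec x$ lists the atoms at no more than $h+1$ distinct leaves of $s'$.

We claim that $[\vec u\mid s']$ is derived whenever $\vec u$ lists at most $h+1$ subterms of $s$ at pairwise disjoint positions. We use induction on the total number of symbols in $\vec u$.

- If all entries are atoms, they also occur at distinct leaves of $s'$, and we are done.
- If there are $h+1$ entries, apply rule 5 to the shorter tuples.
- Otherwise, split a compound entry into its two arguments, and apply rules 2 and 4.

In particular, $[s\mid s']$ is derived. By symmetry so is $[s'\mid s]$, and rule 6 merges $s$ and $s'$. ∎
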